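\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}

\title{Sharp mixing times of the Gibbs sampler for linear mixed models with heavy-tailed random effects and unknown tail parameters}
\author{Claude}
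\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three-block Gibbs sampler for linear mixed models with Student-$t$ random effects is known to be geometrically ergodic when the degrees of freedom have priors on finite grids. We determine how its mixing time from warm starts depends on the number $m$ of subjects. For grids of small mesh $h$ it is $\exp\{m(\Delta+o(h^2))\}$, up to polynomial factors, where $\Delta$ is an explicit function of the grids and of two information matrices. With one tail parameter, whose true value lies on an equally spaced grid, mixing is rapid if the fraction of missing information is below one half and exponentially slow if it is above. On any fixed grid, the sampler can report probability one, for exponentially many iterations, for a value whose posterior probability is exponentially small. A mesh of order $m^{-1/2}$ removes this obstruction. The sampler then mixes from any $M$-warm start, $M\le e^{cm}$, in $O(\log M)$ iterations, unless different components are linearly dependent within some subjects. In that case, with individual weights, it needs $m^{1+o(1)}$ iterations, whatever the degrees of freedom.
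\end{abstract}

\noindent\textbf{Keywords:} convergence complexity; fraction of missing information; metastability; Poincar\'e inequality; rank-deficient design; Student-$t$ degrees of freedom.

\section{Introduction}\label{sec:intro}

Student-$t$ random effects are a standard way of protecting a linear mixed model against outlying subjects \citep{Lange,Pinheiro}. Writing them as normal variables with latent gamma weights leads to a Gibbs sampler that updates in turn the precisions, the weights, and the fixed and random effects. If the degrees of freedom are given priors on finite grids, they can be updated exactly along with the weights.

\citet{DHb} proved that this sampler is geometrically ergodic, under mild conditions on the gamma priors, for every finite grid and for rank-deficient designs. Their work builds on \citet{RomanHobert} and \citet{DHa}, and was carried over to heavy-tailed errors in \citet{DHc}. As they point out, the result gives no bound on the number of iterations required. In their simulations the tail parameter mixes much more slowly than the regression coefficients, and the role of the information per subject is left open. This paper determines the required number of iterations as the number of subjects grows. Two mechanisms govern the answer.

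First, a grid creates traps. The random effects are imputed under the current degrees of freedom, so they carry evidence in favour of that value. A continuous parameter escapes by many small moves. A parameter on a grid must overcome this evidence in one jump, and the evidence grows with the number of subjects.

Second, an outlying subject with a single observation can be explained by a large intercept or by a large slope. With individual weights, the sampler has to pass between these explanations through states of low probability. Posterior bimodality under conflicting heavy-tailed sources is classical \citep{OHagan}; the question here is what it costs.

Quantitative results are available for other hierarchical models. \citet{JinHobert} obtained dimension-free rates for Gaussian mixed models. The closest work is that of \citet{AZ} and \citet{ARZ}, who proved that mixing times from warm and feasible starts stay bounded in a large class of two-level models. They assume a continuous hyperprior, and either exact updates of each subject's latent variables or a uniform bound on the conductance of those updates. The two mechanisms above are failures of precisely these hypotheses. It is known that informative imputed data slow down Gibbs samplers \citep{LWK,Agapiou}, and EM algorithms for the degrees of freedom \citep{LiuRubin}. For location mixtures, \citet{Qin} gives upper bounds that are exponential in the squared distance between neighbouring components. We know of no earlier result that determines the exponent for a discretized hyperparameter, or the order of the mixing time of the present sampler.

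Theorem~\ref{thm:main} gives upper and lower bounds with the same leading exponent, for any number of components. Corollary~\ref{cor:fine} shows that fine grids and continuous priors give bounds free of the number of subjects, and Corollary~\ref{cor:half} locates a transition at a fraction of missing information equal to one half. Theorem~\ref{thm:coarse} treats arbitrary fixed grids. Theorem~\ref{thm:rank} shows that the second mechanism makes the mixing time essentially linear in the number of subjects. All results concern the deterministic-scan sampler with untruncated normal and gamma priors.

In practice, therefore, the grid should be refined as the sample grows, and a vanishing Monte Carlo standard error for a tail probability is no evidence of convergence.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:results} the results and Section~\ref{sec:proofs} their proofs. Section~\ref{sec:ill} works out the case of random intercepts, and Section~\ref{sec:disc} lists what remains open. Auxiliary lemmas are proved in Appendix~\ref{app}.

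\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
Subject $i=1,\dots,m$ has a response vector $y_i$ and designs $X_i$ and $Z_i=(Z_{i1}\ \cdots\ Z_{iK})$, where $Z_{ik}$ has $n_k$ columns. With $u_i=(u_{i1},\dots,u_{iK})$ and the usual conditional independence,
\begin{align*}
y_i\mid\beta,u,\lambda&\sim\N(X_i\beta+Z_iu_i,\lambda_e^{-1}I),\\
u_{ik}\mid\lambda,\eta&\sim\N_{n_k}\big(0,(\lambda_k\eta_{ik})^{-1}I\big),\qquad \eta_{ik}\mid d\sim\Ga(d_k/2,d_k/2).
\end{align*}
A priori, $\beta$ is nondegenerate normal, the entries of $\lambda=(\lambda_e,\lambda_1,\dots,\lambda_K)$ have proper gamma laws, and $d_k$ has a law $\pi_k$ with support $\D_k$, all independently. The weights are \emph{individual} if every $n_k=1$, and \emph{shared} if $K=1$. A known shape matrix can be absorbed into $Z_{ik}$.

We write $\phi=(\beta,\lambda)$, $\psi=(\phi,d)$ and $\D=\prod_k\D_k$. The posterior is $\pi$, and $\ell(\psi)$ is the log-likelihood with $u$ and $\eta$ integrated out.

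\subsection{Full conditionals}
Given $\psi$, the prior density $f_{\lambda,d}$ of $u_i$ is a product of Student-$t$ densities:
\[
\log f_{\lambda,d}(u_i)=\sum_k\Big\{c_k(d_k)+\frac{n_k}2\log\lambda_k-\frac{d_k+n_k}2\log(d_k+\lambda_k|u_{ik}|^2)\Big\},
\]
with smooth functions $c_k$. Note that $\nabla_d^2\log f_{\lambda,d}(u_i)$ is bounded uniformly in $u_i$ when $d$ stays in a compact set. One iteration of Algorithm~1 of \citet{DHb} consists of three steps.
\begin{enumerate}[label=(\roman*)]
\item Draw $\lambda$ given $(\beta,d,u,\eta)$, from independent gamma laws.
\item Draw $(d,\eta)$ given $(\phi,u)$. Here $d$ has law proportional to $\prod_k\pi_k(d_k)\prod_if_{\lambda,d}(u_i)$, and then $\eta_{ik}\sim\Ga\big((d_k+n_k)/2,(d_k+\lambda_k|u_{ik}|^2)/2\big)$.
\item Draw $(\beta,u)$ given $(\lambda,d,\eta)$, from a normal law.
\end{enumerate}

\subsection{The Markov chain}
Let $P$ be the kernel of one iteration. A starting law $\mu$ is $M$-warm if $\mu\le M\pi$. We study
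\[
\tmix(M)=\min\Big\{n\ge1:\ \sup_{\mu\le M\pi}\|\mu P^n-\pi\|_{\mathrm{TV}}\le\tfrac14\Big\}.
\]
A lower bound on $\tmix(M)$ is also a lower bound for the worst start. Our upper bounds allow $M$ to be exponentially large in $m$, so the starting values of $\psi$ may lie at a small fixed distance from the truth.

\section{Main results}\label{sec:results}

\subsection{Notation and standing assumptions}
We assume throughout:
\begin{enumerate}[label=(A0),leftmargin=*]
\item The designs $(X_i,Z_i)$ are independent draws from a law with finite support, and $\E[X_i^TX_i]$ is positive definite. Some design in the support has a matrix $Z$ of full column rank with more rows than columns. The responses follow the model with parameter $\psi^*=(\phi^*,d^*)$.
\end{enumerate}
The other designs may have any rank. Fix $L\ge1$ and a compact interval $[\underline d,\overline d]\subset(0,\infty)$ with every $d_k^*$ in its interior. The prior has \emph{mesh} $h>0$ if, for each $k$, the set $\D_k\subset[\underline d,\overline d]$ has points at least $h$ apart, it meets every closed subinterval of length $Lh$, and any two masses of $\pi_k$ have ratio at most $L$. It has mesh $0$ if each $\pi_k$ has a density on $[\underline d,\overline d]$ any two values of which have ratio at most $L$.

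The components are \emph{confounded} if $\rank(Z)<\sum_k\rank(Z_k)$ for some design in the support. Put $\chi=1$ in that case and $\chi=0$ otherwise. Shared weights always give $\chi=0$. A random intercept and slope with individual weights give $\chi=1$ if a subject can be observed just once, at a nonzero time.

Let $\I$ be the Fisher information of $(X_i,Z_i,y_i)$ at $\psi^*$, and set
\[
J=\I_{dd}-\I_{d\phi}\I_{\phi\phi}^{-1}\I_{\phi d},\qquad A=-\E\,\nabla_d^2\log f_{\lambda^*,d^*}(u_i).
\]
Thus $J$ is the information on $d$ in the data, and $A$ is the information used in step (ii), where $u$ and $\lambda$ are treated as known. By Lemma~\ref{lem:lik}, $A\succ J\succ0$. Define
\begin{equation}\label{eq:VS}
V(x)=\tfrac12(x-d^*)^TJ(x-d^*),\qquad
S(x,x')=\max_{0\le t\le1}\big\{V(x+t\delta)+\tfrac12t(1-t)\,\delta^TA\delta\big\},
\end{equation}
where $\delta=x'-x$. We shall see that $V$ is the exponential cost of a state and $S$ that of a transition. For $h>0$, let $x^\circ$ minimize $V$ on $\D$ and put
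\[
H(x)=\min_{x=x_0,x_1,\dots,x_l=x^\circ}\ \max_{1\le j\le l}S(x_{j-1},x_j),\qquad
\Delta=\max_{x\in\D}\{H(x)-V(x)\},
\]
the minimum being over all sequences in $\D$ with $l\ge1$. This is a critical depth in the sense of \citet{HolleyStroock}. For $h=0$ put $\Delta=0$. Lemma~\ref{lem:grid} shows that $\Delta=O(h^2)$.

\subsection{The mixing time}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are positive constants $h_0,m_0,c,C$ with the following property. If $m\ge m_0$ and the prior has mesh $h\in[0,h_0]$, then, with probability at least $1-\epsilon$ over the data,
\begin{align}
\tmix(M)&\le C\,m^{(1+\epsilon)\chi}\,e^{m(\Delta+\epsilon h^2)}\log M&&\text{for all }2\le M\le e^{cm},\label{eq:upper}\\
\tmix(M)&\ge c\,e^{m(\Delta-\epsilon h^2)}&&\text{for all }M\ge Ce^{Cmh^2}.\label{eq:lower}
\end{align}
\end{theorem}

The constants can be chosen so that the two ranges of $M$ overlap. The grid may be fixed or may change with $m$. The following case is immediate.

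\begin{corollary}\label{cor:fine}
If $\chi=0$ and $0\le h\le m^{-1/2}$, then, in the setting of Theorem~\ref{thm:main}, $\tmix(M)\le C\log M$ for $2\le M\le e^{cm}$.
\end{corollary}

\subsection{One tail parameter}
For $K=1$, let $F=1-J/A\in(0,1)$. This is the fraction of missing information of \citet{DLR}, with $\phi$ counted among the missing data.

\begin{corollary}\label{cor:half}
Let $K=1$, let the grid be equally spaced with small step $h$, and let $\varrho\in[h/2,h]$ be the distance from $d^*$ to the second nearest grid point. Then
\[
\Delta=\frac{(Ah-2J\varrho)_+^2}{8(A-J)}\ \ge\ \frac{A\,(2F-1)_+^2}{8F}\,h^2,
\]
with equality if $d^*\in\D$. In the setting of Theorem~\ref{thm:main}, with $\epsilon$ small:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $F>\frac12$, then $\tmix(M)\ge ce^{cmh^2}$ for $M\ge Ce^{Cmh^2}$, wherever $d^*$ lies;
\item if $F<\frac12$ and $d^*\in\D$, then $\tmix(M)\le C\log M$ for $2\le M\le e^{cm}$, for every $h\le h_0$.
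\end{enumerate}
\end{corollary}

When $F>\frac12$, the boundary of polynomial mixing is thus at a mesh of order $\{(\log m)/m\}^{1/2}$. For example, if $d^*\in\D$, $h=b\{(\log m)/m\}^{1/2}$ and $M=\exp(\log^2m)$, then
\[
\frac{\log\tmix(M)}{\log m}\longrightarrow\frac{b^2A(2F-1)^2}{8F}\qquad\text{in probability}.
\]

\subsection{Coarse grids}
Now let the grids be arbitrary fixed finite sets with at least two points each. Let $\mathsf P_\psi$ be the law of $(X_i,Z_i,y_i)$, and $t_{k,x}$ the standard $n_k$-variate Student density with $x$ degrees of freedom. For $x\in\D_k$ define
\[
\Ch_k(x)=\min_{x'\in\D_k\setminus\{x\}}\ \max_{0\le a\le1}\Big(-\log\int t_{k,x}^{1-a}\,t_{k,x'}^{a}\Big),\qquad
\KL_k(x)=\inf_{\psi:\,d\in\D,\ d_k=x}\KL(\mathsf P_{\psi^*}\|\mathsf P_\psi).
\]
The Chernoff information $\Ch_k(x)$ is positive and depends only on the grid and on $n_k$.

\begin{theorem}\label{thm:coarse}
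Suppose that $d^*\in\D$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $0<b<\Ch_k(x)-\KL_k(x)$. With probability tending to one, the chain started from $\pi(\cdot\mid d_k=x)$ keeps $d_k=x$ during its first $e^{bm}$ iterations. Yet, if $x\ne d_k^*$, there is $c>0$ such that $\pi(d_k=x)\le e^{-cm}$ with probability tending to one.
\item If $\lambda_1^*,\dots,\lambda_K^*$ are large enough, the rest of the model being fixed, then $\Ch_k(x)>\KL_k(x)$ for every $k$ and every $x\in\D_k$.
\end{enumerate}
\end{theorem}

When the random effects are small relative to the errors, the sampler therefore returns the degrees of freedom it was started with. It estimates their posterior probability as one, with a batch-means standard error of zero.

\subsection{Rank deficiency}

\begin{theorem}\label{thm:rank}
Suppose that the weights are individual and $\chi=1$. For every $\epsilon>0$ there are $h_0,m_0,C>0$ such that, for $m\ge m_0$ and any prior of mesh $h\le h_0$, with probability at least $1-\epsilon$,
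\[
\tmix(M)\ge m^{1-\epsilon}\qquad\text{for all }M\ge m^C.
\]
\end{theorem}

Together with \eqref{eq:upper}, this gives $\log\tmix(M)/\log m\to1$ in probability when $h\le m^{-1/2}$ and $M=\exp(\log^2m)$. The exponent does not depend on the tails. Heavier tails produce a larger extreme outlier, but they also make an outlier of a given size easier to reassign, and the two effects cancel.

\section{Proofs}\label{sec:proofs}

\subsection{General tools}
The first three lemmas are versions of known arguments: comparison of scans through products of projections \citep{Chlebicka}, weak Poincar\'e inequalities \citep{Andrieu}, the two-scale method \citep{LuYau}, and decomposition by overlaps \citep{MadrasRandall,Qin}. They are proved in Appendix~\ref{app}.

Let $P_j$ be conditional expectation under $\pi$ given the variables held fixed in step $j$. Put $\mathcal E(f)=\sum_{j=1}^3\|f-P_jf\|^2_{L^2(\pi)}$ and $\Fl(E)=\int_EP(z,E^c)\,\pi(dz)$.

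\begin{lemma}\label{lem:mix}
\textup{(a)} If $\Theta\ge1$ and $\Var_\pi f\le\Theta\mathcal E(f)+\frac18$ whenever $0\le f\le M$, then $\tmix(M)\le\lceil6\Theta\log(8M)\rceil$.

\textup{(b)} The chain started from $\pi(\cdot\mid E)$ leaves $E$ within $n$ iterations with probability at most $n\Fl(E)/\pi(E)$. If $1/M\le\pi(E)\le\frac12$, then $\tmix(M)\ge\pi(E)/\{4\Fl(E)\}$.
\end{lemma}

For random elements $x,w$, let $\rel(x,w)$ be the least constant such that $\Var\xi\le\rel(x,w)\,\E\Var(\xi\mid x)$ for all bounded $\xi=\xi(w)$. It equals $(1-\rho_{\max}^2)^{-1}$, with $\rho_{\max}$ the maximal correlation, so it is symmetric \citep{LWK}. We write $\rel(x,w\mid z)$ for its value under a conditional law.

\begin{lemma}\label{lem:rel}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every square-integrable random variable $f$,
\[
\Var f\le2\rel(x,w)\{\E\Var(f\mid x)+\E\Var(f\mid w)\}.
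\]
\item $\rel(x,(w,w'))\le\rel(x,w)\sup_w\rel(x,w'\mid w)$.
\item For independent pairs $(x_i,w_i)$, $\rel((x_i)_i,(w_i)_i)=\max_i\rel(x_i,w_i)$.
\item Suppose that $\Var G(x)\le C_P\E|\nabla G(x)|^2$ for smooth $G$, and that the laws of $w$ given $x$ form a regular parametric family whose Fisher information has trace at most $C_I$. Then $\rel(x,w)\le1+C_PC_I$.
\end{enumerate}
\end{lemma}

We use four facts on the Poincar\'e constant $C_P$ \citep{BGL,Bobkov}. An $a$-strongly log-concave density on a convex set has $C_P\le1/a$. A log-concave law on the line has $C_P$ at most twelve times its variance. A product has the largest of the constants of its factors. Adding a bounded function to the log-density changes $C_P$ by a bounded factor.

Next let $g(x,w)$ be an unnormalized joint density, with reference measure $\mu$ for $x$. Define the marginal and the overlap by
\[
g(x)=\int g(x,w)\,dw,\qquad\Omega(x,x')=\int\min\{g(x,w),g(x',w)\}\,dw .
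\]
For bounded $\xi(w)$ put $G(x)=\E(\xi\mid x)$, $v(x)=g(x)\Var(\xi\mid x)$ and $\W=\int v\,d\mu$. To prove $\rel(x,w)\le1+B$, it suffices to find for each $\xi$ a number $b$ with $\int(G-b)^2g\,d\mu\le B\W$.

\begin{lemma}\label{lem:overlap}
\textup{(a)} $\Omega(x,x')\{G(x)-G(x')\}^2\le2v(x)+2v(x')$.

\textup{(b)} Let $T$ be a map, defined outside a set $\mathsf C$, under which the image of $\mu$ is at most $2K\mu$. Suppose that $g(Tx)\ge8Kg(x)$ and $\Omega(x,Tx)\ge\omega g(x)$ for $x\notin\mathsf C$. Then, for every $b$,
\[
\int(G-b)^2g\,d\mu\le2\int_{\mathsf C}(G-b)^2g\,d\mu+\frac{8(1+2K)}{\omega}\,\W .
\]
Both conditions hold at $x$, with $\omega=\frac12$, if $g(Tx,w)\ge16K\,g(x,w)$ with conditional probability at least $\frac12$ given $x$.
\end{lemma}

\subsection{The likelihood}
Fix $\epsilon\in(0,1)$. We introduce an accuracy parameter $\gamma>0$, which will be chosen small in terms of $\epsilon$. After that, $m$ is taken large and $h$ small. Until $\gamma$ is chosen, the constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the model, $L$ and $\epsilon$, but not on $\gamma$, $m$ or the grid. Let $\E_\psi$ denote posterior expectation given $\psi$, and put
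\[
\phi(x)=\phi^*-\I_{\phi\phi}^{-1}\I_{\phi d}(x-d^*).
\]

\begin{lemma}\label{lem:lik}
We have $\I\succ0$ and $A\succ J\succ0$. For small $\gamma$ there are $c_\gamma>0$ and a closed box $U=U_\phi\times U_d$, centred at $\psi^*$ and of diameter at most $\gamma$, with $\phi(U_d)$ in the interior of $U_\phi$, such that the following holds. For $m$ large and $h$ small, with probability at least $1-\epsilon/2$, for all $\psi\in U$ and $x\in U_d$:
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*]
\item $|\nabla\ell(\psi^*)|\le C\sqrt m$ and $\|\nabla^2\ell(\psi)+m\I\|\le\gamma m$;
\item $\|\sum_i\E_\psi\nabla_d^2\log f_{\lambda,x}(u_i)+mA\|\le\gamma m$;
\item given $\psi$, the entries of $\nabla_\phi\log p(y,u,\eta\mid\psi)$ and of $\sum_i\nabla_d\log f_{\lambda,d}(u_i)$ have posterior variances at most $Cm$;
\item $\pi(U^c)\le e^{-c_\gamma m}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Except in the proof of Theorem~\ref{thm:coarse}, we work on this event. Let $\tilde\pi$ be the posterior under the uniform prior on $U_\phi\times(\D\cap U_d)$. On $U$ we have $\pi\asymp\tilde\pi$.

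\subsection{Overlap between values of the tail parameters}
Put $w=(\phi,u)$ and, for every $x\in U_d$, on the grid or not,
\[
g(x,w)=m^{\dim(\phi)/2}\,e^{-\ell(\psi^*)}\,p(y,u\mid\phi,x)\,\mathbf 1\{\phi\in U_\phi\}.
\]
Under $\tilde\pi$, the pair $(d,w)$ has density proportional to $g$, where $\mu$ is counting measure on $\D\cap U_d$, or Lebesgue measure on $U_d$ if $h=0$.

\begin{lemma}\label{lem:laplace}
Let $x,x'\in U_d$, $\delta=x'-x$, $\rho=\max(|x-d^*|,|x'-d^*|)$ and
\[
D(x,x')=\delta^TJ(x-d^*)+\tfrac12\delta^TA\delta .
\]
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\log\Omega(x,x')=-mS(x,x')+O(1+\sqrt m\rho+\gamma m\rho^2)$.
\item With conditional probability at least $\frac12$ given $x$,
\[
\log\{g(x',w)/g(x,w)\}\ge-mD(x,x')-C|\delta|(\sqrt m+\gamma m\rho).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathcal R=1+\sqrt m\rho+\gamma m\rho^2$ and $\zeta=\phi-\phi(x)$. The matrix $\I$ maps $(\phi(x)-\phi^*,x-d^*)$ to $(0,J(x-d^*))$. Hence (E1) gives
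\begin{align}
\ell(\phi,x)-\ell(\psi^*)&=-mV(x)-\tfrac m2\zeta^T\I_{\phi\phi}\zeta+O(\mathcal R+\sqrt m|\zeta|+\gamma m|\zeta|^2),\label{eq:quad}\\
\nabla\ell(\phi,x)&=\big(0,-mJ(x-d^*)\big)+O(\sqrt m+\gamma m\rho+m|\zeta|).\label{eq:grad}
\end{align}
Integrating \eqref{eq:quad} over $U_\phi$, which contains the ball $|\zeta|\le m^{-1/2}$, yields
\begin{equation}\label{eq:marg}
\log g(x)=-mV(x)+O(\mathcal R).
\end{equation}

Let $\Lambda(x,x')=\log\{g(x',w)/g(x,w)\}=\sum_i\log\{f_{\lambda,x'}(u_i)/f_{\lambda,x}(u_i)\}$, and expand it about $x$. Given $\psi=(\phi,x)$, the linear term has mean $\delta^T\nabla_d\ell(\psi)$ and, by (E3), variance $O(m|\delta|^2)$. The integral remainder is a sum of independent terms bounded by $C|\delta|^2$. By (E2) its mean is $-\frac m2\delta^TA\delta+O(\gamma m|\delta|^2)$. With \eqref{eq:grad} we obtain
\begin{equation}\label{eq:Lambda}
\E_{(\phi,x)}\big|\Lambda(x,x')+mD(x,x')\big|\le C|\delta|\,(\sqrt m+\gamma m\rho+m|\zeta|).
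\end{equation}

(b) Given $x$, the density of $\phi$ is proportional to $e^{\ell(\phi,x)}$ on the convex set $U_\phi\ni\phi(x)$. The divergence theorem gives $-\E[\zeta^T\nabla_\phi\ell]\le\dim(\phi)$. By (E1) and \eqref{eq:grad} at $\zeta=0$,
\[
-\zeta^T\nabla_\phi\ell\ge cm|\zeta|^2-C|\zeta|(\sqrt m+\gamma m\rho).
\]
Thus $\E|\zeta|\le C(m^{-1/2}+\gamma\rho)$. Now (b) follows from \eqref{eq:Lambda} and Markov's inequality.

(a) Let $\sigma(t)$ be the expression maximized in \eqref{eq:VS}. Let $t$ be a maximizer and $\bar x=x+t\delta$. For the upper bound we use $\min(a,a')\le a^{1-t}a'^{\,t}$. We have
\[
\omega_i:=\log\frac{f_{\lambda,x}^{1-t}f_{\lambda,x'}^{t}}{f_{\lambda,\bar x}}(u_i)
=\int_0^1\min\{a(1-t),t(1-a)\}\,\delta^T\nabla_d^2\log f_{\lambda,x+a\delta}(u_i)\,\delta\,da ,
\]
and the kernel in this integral has total mass $t(1-t)/2$. Given $(\phi,\bar x)$, the $\omega_i$ are independent and bounded by $C|\delta|^2$. Hoeffding's lemma and (E2) give
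\[
\log\E_{(\phi,\bar x)}e^{\sum_i\omega_i}\le-\tfrac m2t(1-t)\delta^TA\delta+\gamma m|\delta|^2+Cm|\delta|^4 .
\]
Integrate over $\phi$, and use \eqref{eq:marg} at $\bar x$ and $|\delta|\le\gamma$. The result is $\log\Omega(x,x')\le-m\sigma(t)+O(\mathcal R)$.

For the lower bound, write
\[
\min\{g(x,w),g(x',w)\}=g(\bar x,w)\exp\min\{\Lambda(\bar x,x),\Lambda(\bar x,x')\}.
\]
Restrict the integral to $|\phi-\phi(\bar x)|\le m^{-1/2}$ and apply Jensen's inequality in $u$. By \eqref{eq:quad} and \eqref{eq:Lambda},
\[
\log\Omega(x,x')\ge-m\big[V(\bar x)+\max\{D(\bar x,x),D(\bar x,x')\}\big]-O(\mathcal R).
\]
Direct calculation gives
\[
V(\bar x)+D(\bar x,x)=\sigma(t)-t\sigma'(t),\qquad V(\bar x)+D(\bar x,x')=\sigma(t)+(1-t)\sigma'(t).
\]
Since $t$ maximizes $\sigma$ on $[0,1]$, both quantities are at most $\sigma(t)=S(x,x')$.
\end{proof}

Put $s=\max(h,m^{-1/2})$. For any fixed $R$, part (a) shows that, if $\gamma$ is small enough,
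\begin{equation}\label{eq:near}
|\log\Omega(x,x')+mS(x,x')|\le C+\tfrac14\epsilon mh^2\qquad\text{whenever }\rho\le Rs .
\end{equation}
We use this for finitely many values of $R$, none depending on $\gamma$. The case $x=x'$ concerns $\Omega(x,x)=g(x)$ and $S(x,x)=V(x)$.

\begin{lemma}\label{lem:grid}
If $h>0$, then $H(x)\le\max\{V(x),Ch^2\}$ on $\D$. For all small $h\ge0$, under $\tilde\pi$,
\[
\rel(d,w)\le Ce^{m(\Delta+\epsilon h^2)}.
\]
\end{lemma}

\begin{proof}
For $x\ne d^*$, let $k$ be the first index maximizing $(x-d^*)_k\{J(x-d^*)\}_k$. This product is at least $c|x-d^*|^2$. Its two factors therefore have the same sign and modulus at least $c|x-d^*|$. If $x'$ is obtained by moving $x_k$ towards $d_k^*$ by at most a small multiple of $|x-d^*|$, the move does not pass $d_k^*$, and
\begin{equation}\label{eq:descent}
D(x,x')\le-c\,|x'-x|\,|x-d^*|.
\end{equation}
The function $\sigma$ is concave because $A\succ J$, and $\sigma'(0)=D(x,x')$. So if $|x-d^*|\ge Ch$, a move by one grid position has $S(x,x')=V(x)>V(x')$. Repeat such moves until $|x-d^*|<Ch$, and then jump to $x^\circ$. The last jump has $S=O(h^2)$, which proves the first claim.

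For the second, let $\mathsf C=\{x\in\D:|x-d^*|\le R_0s\}$. For $x\in(\D\cap U_d)\setminus\mathsf C$, define $Tx$ by moving $x_k$ towards $d_k^*$ by $\lceil s/h\rceil$ grid positions, or by the distance $s$ if $h=0$. Then $s\le|Tx-x|\le2Ls$. The map $T$ is pieced together from $2K$ shifts, so the image of $\mu$ is at most $2K\mu$. For $R_0$ large and $\gamma$ small, Lemma~\ref{lem:laplace}(b) and \eqref{eq:descent} give, with conditional probability at least $\frac12$,
\[
\Lambda(x,Tx)\ge|Tx-x|\,(cm\rho-C\sqrt m-C\gamma m\rho)\ge\tfrac c2R_0ms^2\ge\log(16K).
\]
By Lemma~\ref{lem:overlap}(b), it remains to bound $\int_{\mathsf C}(G-b)^2g\,d\mu$.

Suppose that $h\le m^{-1/2}$. By \eqref{eq:near}, $g\le C$ and $\Omega\ge c$ on $\mathsf C$. Let $b$ be the $\mu$-average of $G$ over $\mathsf C$. Lemma~\ref{lem:overlap}(a) gives
\[
\int_{\mathsf C}(G-b)^2g\,d\mu\le\frac C{\mu(\mathsf C)}\iint_{\mathsf C\times\mathsf C}\{G(x)-G(x')\}^2\,d\mu\,d\mu\le C\W .
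\]

Suppose that $h>m^{-1/2}$, and take $b=G(x^\circ)$. Now $\mathsf C$ has a bounded number of points. For $x\in\mathsf C\setminus\{x^\circ\}$, choose a sequence without repetitions that attains $H(x)$. Its points satisfy $V\le H(x)\le Ch^2$, so they lie within $Ch$ of $d^*$ and their number is bounded. By \eqref{eq:near}, each of its steps has $\Omega\ge c\,g(x)e^{-m\Delta-\epsilon mh^2/2}$. Applying Lemma~\ref{lem:overlap}(a) along the sequence gives $g(x)\{G(x)-b\}^2\le Ce^{m(\Delta+\epsilon h^2)}\W$.
\end{proof}

\subsection{The weights and random effects of one subject}

\begin{lemma}\label{lem:subject}
Let $B_m=\sup_{\psi\in U}\max_i\rel(\eta_i,u_i\mid\psi)$, under the posterior. If $\chi=0$, then $B_m\le C$. In general, if $\gamma$ is small, $B_m\le m^{1+\epsilon}$ with probability tending to one.
\end{lemma}

\begin{proof}
Drop the index $i$. Let $\Pi$ be the orthogonal projection onto the range of $Z$, and $r=\Pi(y-X\beta)$. All constants are uniform over $\psi\in U$ and over the finitely many designs.

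\emph{The case $\chi=0$.} Split $u_k$ into its part $u_k'$ in the row space of $Z_k$ and its part $u_k''$ in the null space. The map $u'\mapsto Zu'$ is injective. The posterior log-density of $u'$ is therefore a uniformly concave quadratic plus a sum of Student log-densities, which is Lipschitz. Convolving the Lipschitz term with a wide normal density makes its Hessian as small as we wish, and changes it by a bounded amount. So $u'$ has $C_P\le C$, uniformly in $y$.

Given $u'$, the weights are independent gamma variables with bounded shapes and rates $(d_k+\lambda_k|u_k'|^2)/2$. Their Fisher information for $u'$ has trace $\sum_k\lambda_k^2|u_k'|^2\Var(\eta_k\mid u')\le C$. Hence $\rel(\eta,u')\le C$ by Lemma~\ref{lem:rel}(d). Given $u'$, each $\log\eta_k$ is log-concave with bounded variance, and $u_k''$ carries Fisher information at most $n_k/2$ about it. Hence $\rel(\eta,u''\mid u')\le C$, and Lemma~\ref{lem:rel}(b) completes this case.

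\emph{The general case: notation.} Put $\tau_k=\log\eta_k$ and
\[
Q_\tau(u)=\lambda_e|r-Zu|^2+\sum_k\lambda_k\eta_k|u_k|^2,\qquad
g(\tau,u)=\exp\Big[\tfrac12\sum_k\{(d_k+n_k)\tau_k-d_k\eta_k\}-\tfrac12Q_\tau(u)\Big].
\]
We apply Lemma~\ref{lem:overlap} to this density, with $\mu$ Lebesgue measure. On the range of $Z$ define
\[
\Sigma(\tau)=I+\sum_ke^{-\tau_k}Z_kZ_k^T,\qquad\nu_d(\tau)=e^{d^T\tau/2}\det\Sigma(\tau)^{-1/2},\qquad Q^*(\tau)=r^{*T}\Sigma(\tau)^{-1}r^*,
\]
where $r^*=\Pi(y-X\beta^*)$. Both $\nu_d$ and $Q^*$ are nondecreasing in each $\tau_k$, and they change by bounded factors when $\tau$ moves a bounded distance. Let $\bar u=\E(u\mid\tau)$, the minimizer of $Q_\tau$. Gaussian integration and $|r-r^*|\le C$ give
\begin{equation}\label{eq:gtau}
g(\tau)\asymp\nu_d(\tau)\exp\{-\tfrac12d^T\eta-\tfrac12Q_\tau(\bar u)\},\qquad1+Q_\tau(\bar u)\asymp1+Q^*(\tau).
\end{equation}
For a fixed matrix of full column rank, the weighted least squares solution operator is bounded uniformly over all positive diagonal weights \citep{Stewart,OLeary}. As in \citet[Lemma~3]{DHb}, this gives $|\bar u|\le C|r|$.

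\emph{Step 1: reduction to a bounded set.} Let $b_k=\eta_k(1+|\bar u_k|^2)$, and let $e_k$ be the $k$th unit vector. If some $b_k\ge C_1$, take the first such $k$ and put $T\tau=\tau-e_k$. Then
\[
\log\frac{g(T\tau,u)}{g(\tau,u)}=-\frac{d_k+n_k}2+\frac{1-e^{-1}}2\,\eta_k(d_k+\lambda_k|u_k|^2).
\]
By symmetry, $|u_k|\ge|\bar u_k|$ with conditional probability at least $\frac12$. For large $C_1$ the right-hand side then exceeds $\log(16K)$.

Otherwise, if some $b_k\le e^{-C_2}$, take the first such $k$ and put $T\tau=\tau+C_2e_k$. Evaluating $Q_{T\tau}$ at $\bar u$ shows that the minimum of the quadratic increases by at most $\lambda_k$. By \eqref{eq:gtau}, $g(T\tau)\ge ce^{d_kC_2/2}g(\tau)$ with $c$ free of $C_2$. Fix $C_2$ so that this is at least $8Kg(\tau)$. Moreover
\[
\log\{g(T\tau,u)/g(\tau,u)\}\ge-\tfrac12e^{C_2}\eta_k(d_k+\lambda_k|u_k|^2).
\]
The right-hand side has bounded conditional mean, because $\Var(u_k\mid\tau)\preceq(\lambda_k\eta_k)^{-1}I$. So $\Omega(\tau,T\tau)\ge cg(\tau)$.

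Lemma~\ref{lem:overlap}(b) thus applies with $\mathsf C=\{\tau:e^{-C_2}<b_k<C_1\text{ for all }k\}$. The normal equations read $\lambda_eZ_k^T(r-Z\bar u)=\lambda_k\eta_k\bar u_k$, and their right-hand sides are bounded on $\mathsf C$. Since $r-Z\bar u$ lies in the range of $Z$, it is bounded too. Therefore
\begin{equation}\label{eq:core}
Q^*(\tau)\le C\quad\text{and}\quad c(1+|r^*|^2)^{-1}\le\eta_k\le C\qquad\text{on }\mathsf C .
\end{equation}

\emph{Step 2: paths.} Let $\eta^*$ be the weights that generated this subject's data, and put $a_k=\lfloor\min(0,\log\eta_k^*)\rfloor$. Given $\eta^*$, the vector $r^*$ is centred normal with covariance $\asymp\Sigma(a)$. By a union bound, with probability tending to one, all subjects satisfy
\[
|a|\le C\log m,\qquad|r^*|\le m^C,\qquad Q^*(a)\le C\log m .
\]
Let $\mathsf L=\{-l,\dots,0\}^K$ with $l=\lceil C_3\log m\rceil$, and call $\alpha\in\mathsf L$ \emph{admissible} if $Q^*(\alpha)\le C_3$. Every point of $\mathsf L$ below an admissible point is admissible. For large $C_3$, \eqref{eq:core} shows that cubes $\mathsf Q_\alpha$ of fixed size, centred at the admissible points, cover $\mathsf C$. Also $\alpha^\circ=a-\lceil\log\log m\rceil\mathbf 1$ is admissible, because $a\le0$ implies $\Sigma(a-t\mathbf 1)\succeq ce^t\Sigma(a)$ on the range of $Z$.

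If $\tau,\tau'$ lie within a bounded distance of an admissible $\alpha$, then $g(\tau)\asymp\nu_d(\alpha)$ and $\Omega(\tau,\tau')\ge c\nu_d(\alpha)$. The first claim follows from \eqref{eq:gtau}. The second holds because $|\log\{g(\tau',u)/g(\tau,u)\}|\le C\{1+Q_\tau(u)\}$, which has bounded conditional mean. For admissible points $\alpha,\alpha'$ that are equal or adjacent, Lemma~\ref{lem:overlap}(a) now gives
\[
\iint_{\mathsf Q_\alpha\times\mathsf Q_{\alpha'}}\{G(\tau)-G(\tau')\}^2\,d\tau\,d\tau'\le C\W/\nu_d(\alpha).
\]
Join $\alpha$ to $\alpha^\circ$ by a lattice path that descends to the coordinatewise minimum $\alpha\wedge\alpha^\circ$ and then ascends. The path is admissible, has at most $2Kl$ steps, and satisfies $\nu_d\ge\nu_d(\alpha\wedge\alpha^\circ)$ throughout. Let $b$ be the average of $G$ over $\mathsf Q_{\alpha^\circ}$. Compare the averages of $G$ over consecutive cubes, apply the Cauchy--Schwarz inequality along the path, and sum over $\alpha$. This yields
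\begin{equation}\label{eq:barrier}
\rel(\eta,u\mid\psi)\le Cl^{K+2}\max_{\alpha}\frac{\nu_d(\alpha)}{\nu_d(\alpha\wedge\alpha^\circ)}
\le(\log m)^Cm^{C\gamma}\max_\alpha\frac{\nu_{d^*}(\alpha)}{\nu_{d^*}(\alpha\wedge a)},
\end{equation}
the maxima being over admissible $\alpha$. The last expression does not depend on $\psi$.

\emph{Step 3: high barriers are rare.} Fix $\alpha,\alpha'\in\mathsf L$. Under the law of the data, $\Pr(a=\alpha')\le Ce^{d^{*T}\alpha'/2}$. On this event,
\[
\E\big[e^{-Q^*(\alpha)/2}\mid\eta^*\big]\le C\Big[\frac{\det\Sigma(\alpha)}{\det\{\Sigma(\alpha)+\Sigma(\alpha')\}}\Big]^{1/2}.
\]
Since $\Sigma(\alpha)+\Sigma(\alpha')\succeq\Sigma(\alpha\wedge\alpha')$ and $\alpha+\alpha'\le\alpha\wedge\alpha'$, Markov's inequality gives
\[
\Pr(a=\alpha',\ \alpha\text{ admissible})\le C\,\frac{\nu_{d^*}(\alpha\wedge\alpha')}{\nu_{d^*}(\alpha)} .
\]
Thus a given ratio appears in \eqref{eq:barrier} with probability at most a constant times its reciprocal. There are $m$ subjects and $(l+1)^{2K}$ pairs $(\alpha,\alpha')$. With probability tending to one, no subject has a ratio above $m^{1+\epsilon/2}$. Taking $\gamma$ small completes the proof.
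\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.} Work first under $\tilde\pi$. By (E1), the laws of $\phi$ given $d$, of $\beta$ given $(\lambda,d)$, and of $\lambda$ given $(\beta,d)$ have $C_P\le C/m$. Lemma~\ref{lem:rel}(d) and (E3) give
\[
\rel(\lambda,(u,\eta)\mid\beta,d)\le C,\qquad\rel(\beta,(u,\eta)\mid\lambda,d)\le C .
\]
The law of $\lambda$ given $d$ is a marginal of that of $\phi$, so it also has $C_P\le C/m$. The function $\nabla_\lambda\ell$ is $Cm$-Lipschitz in $\beta$, so its variance given $(\lambda,d)$ is $O(m)$. Hence $\rel(\beta,\lambda\mid d)\le C$ as well.

For bounded $f$, write $\V(\cdot)=\E_{\tilde\pi}\Var_{\tilde\pi}(f\mid\cdot)$. Parts (a) and (c) of Lemma~\ref{lem:rel} give
\begin{align*}
\Var_{\tilde\pi}f&\le2\rel(d,w)\{\V(d)+\V(\phi,u)\},\\
\V(d)&\le C\{\V(\beta,d)+\V(\lambda,d)\}\le C\{\V(\psi)+\V(\beta,d,u,\eta)+\V(\lambda,d,u,\eta)\},\\
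\V(\psi)&\le2B_m\{\V(\psi,u)+\V(\psi,\eta)\}.
\end{align*}
After substitution, each remaining term conditions on at least the variables held fixed in some step $j$ of the sampler. It is therefore at most $\E_{\tilde\pi}(f-P_jf)^2\le C\mathcal E(f)$. For $0\le f\le M$ it follows that
\begin{equation}\label{eq:wpi}
\Var_\pi f\le\E_\pi(f-\E_{\tilde\pi}f)^2\le CB_m\rel(d,w)\,\mathcal E(f)+M^2e^{-c_\gamma m}.
\end{equation}
For $M\le e^{c_\gamma m/4}$ the last term is at most $\frac18$. Lemmas~\ref{lem:mix}(a), \ref{lem:grid} and~\ref{lem:subject} give \eqref{eq:upper}.

\emph{Lower bound.} Since $\tmix\ge1$, we may assume that $h>m^{-1/2}$ and $\Delta>0$. Let $x^\dagger$ attain $\Delta$ and put $H^\dagger=H(x^\dagger)$. By Lemma~\ref{lem:grid}, $H^\dagger\le Ch^2$. Join two grid points when $S(x,x')<H^\dagger$. The connected components of $x^\dagger$ and $x^\circ$ are distinct. Both lie in $\{V<H^\dagger\}$, and each contains a point with $V\le H^\dagger-\Delta$. One of them, say $\mathsf B$, has posterior probability at most $\frac12$. Let $E=\{d\in\mathsf B\}$.

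By \eqref{eq:marg}, $g(x)\le Ce^{-cm|x-d^*|^2}$. Hence $\mathcal Z=\sum_{x\in\D\cap U_d}g(x)\le C$, and by \eqref{eq:near}
\[
\pi(E)\ge c\mathcal Z^{-1}e^{-m(H^\dagger-\Delta)-\epsilon mh^2/4}\ge ce^{-Cmh^2}.
\]
The value of $d$ changes only in step (ii), and $\pi(x,w)\pi(x'\mid w)\le\min\{\pi(x,w),\pi(x',w)\}$. Therefore
\[
\Fl(E)\le2\pi(U^c)+C\mathcal Z^{-1}\sum_{x\in\mathsf B}\ \sum_{x'\in(\D\cap U_d)\setminus\mathsf B}\Omega(x,x').
\]
Since $\Omega(x,x')\le g(x')$, the terms with $|x'-d^*|>R_1h$ add up to at most $Ce^{-mH^\dagger}$ if $R_1$ is large. The other terms are bounded in number and have $S\ge H^\dagger$, so \eqref{eq:near} bounds their sum by $Ce^{-mH^\dagger+\epsilon mh^2/4}$. For small $h$ we conclude that
\[
\Fl(E)/\pi(E)\le Ce^{-c_\gamma m+Cmh^2}+Ce^{-m\Delta+\epsilon mh^2/2}\le Ce^{-m(\Delta-\epsilon h^2)}.
\]
Lemma~\ref{lem:mix}(b) gives \eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:half}}
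For $K=1$ and $x<x'$,
\[
S(x,x')=\max_{x\le z\le x'}\{V(z)+\tfrac A2(z-x)(x'-z)\},
\]
which increases with the interval $[x,x']$. Let $x\ne x^\circ$, so that $\rho=|x-d^*|\ge\varrho$, and let $x'$ be its neighbour in the direction of $x^\circ$. Then $V(x')\le V(x)$ and
\[
S(x,x')-V(x)=\max_{0\le t\le h}\big\{(\tfrac12Ah-J\rho)t-\tfrac12(A-J)t^2\big\}=\frac{(Ah-2J\rho)_+^2}{8(A-J)} .
\]
This is largest at $\rho=\varrho$, so steps between neighbours bound $\Delta$ by the stated value. Conversely, every sequence from the second nearest point to $x^\circ$ has a step covering the interval between them. This proves the formula, and (a) follows from \eqref{eq:lower}.

In (b), the same neighbour has $-D(x,x')=h(J\rho-Ah/2)\ge(J-A/2)h\rho$, and $J>A/2$. Suppose that $mh^2$ exceeds a large constant and that $\gamma$ is small. By Lemma~\ref{lem:laplace}(b), Lemma~\ref{lem:overlap}(b) applies with $Tx=x'$, $\mathsf C=\{d^*\}$ and $b=G(d^*)$. So $\rel(d,w)\le C$, and \eqref{eq:wpi} gives the claim. For bounded $mh^2$, use \eqref{eq:upper}. \qed

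\subsection{Proof of Theorem~\ref{thm:coarse}}
(a) Let $E=\{d_k=x\}$ and $\Xi(y)=\Fl(E)/\pi(E)$. Let $p_x$ be the prior predictive density of the data given $d_k=x$, and $p^*$ their true density. Then $\int\Xi\,p_x$ is the prior mean, given $d_k=x$, of $\pi(d_k\ne x\mid\lambda,u)$. For every $a\in[0,1]$,
\[
\pi(d_k=x'\mid\lambda,u)\le\Big\{\frac{\pi_k(x')}{\pi_k(x)}\prod_i\frac{t_{k,x'}}{t_{k,x}}(\lambda_k^{1/2}u_{ik})\Big\}^a .
\]
Optimizing over $a$ and summing over $x'$ gives $\int\Xi\,p_x\le Ce^{-m\Ch_k(x)}$.

Choose $\zeta>0$ with $b+2\zeta<\Ch_k(x)-\KL_k(x)$. The divergence is continuous in $\phi$, by the envelope in the proof of Lemma~\ref{lem:lik}. So, given $d_k=x$, it is below $\KL_k(x)+\zeta/2$ on a compact set of positive prior mass. Jensen's inequality on this set and the law of large numbers give $p_x\ge e^{-m(\KL_k(x)+\zeta)}p^*$ with probability tending to one. Consequently
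\[
\Pr\{\Xi>e^{-m(b+\zeta)}\}\le o(1)+e^{m(b+\KL_k(x)+2\zeta)}\int\Xi\,p_x\longrightarrow0 .
\]
The first claim follows from Lemma~\ref{lem:mix}(b). The second follows from (E4), whose proof also covers a fixed grid containing $d^*$.

(b) Let $d$ be $d^*$ with its $k$th entry replaced by $x$. It suffices to show that $\KL(\mathsf P_{\psi^*}\|\mathsf P_{(\phi^*,d)})\to0$ as $\min_j\lambda_j^*\to\infty$. Let $W$ be the ratio of the gamma densities of one subject's weights under $d^*$ and under $d$. In the model with parameter $(\phi^*,d)$, the likelihood ratio of that subject's data is $\bar W=\E(W\mid X,Z,y)$. The divergence equals $\E\varphi(\bar W)$, where $\varphi(t)=t\log t-t+1\ge0$.

Both laws of the data converge in total variation to the law without random effects, so $\bar W\to1$ in probability. Also $\varphi(\bar W)\le\E\{\varphi(W)\mid X,Z,y\}$, where $\varphi(W)$ has a fixed law with finite mean. Hence $\varphi(\bar W)$ is uniformly integrable, and its mean tends to zero. \qed

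\subsection{Proof of Theorem~\ref{thm:rank}}
Put $\zeta=\epsilon/4$. Fix a confounded design, with columns $z_1,\dots,z_K$. Let $\mathcal K$ index the nonzero columns that lie in the span of the others. Relabel so that $1\in\mathcal K$ minimizes $d_k^*$ over $\mathcal K$. Take $\gamma$ so small that $d_k\ge(1-\zeta)d_1^*$ on $U$ for all $k\in\mathcal K$.

Let $R_m=m^{(1-\zeta)/d_1^*}$. With probability at least $cm^{\zeta-1}$, a given subject has this design, a true first effect $R\in[R_m,2R_m]$, and all other true effects and errors bounded by one. With probability tending to one such a subject exists. Fix it and drop its index. Its residual $r=\Pi(y-X\beta)$ satisfies $|r-Rz_1|\le C$ on $U$.

There are two explanations of this residual. One is $u^\circ=Re_1$. The other is $u^\circ=R\kappa$, where $z_1=\sum_{k\ne1}\kappa_kz_k$ is a representation with minimal support and $\kappa_1=0$. In both cases $Zu^\circ=Rz_1$, and the support $\mathcal S\subset\mathcal K$ of $u^\circ$ indexes linearly independent columns. For either choice and a small constant $c_0$, define
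\begin{align*}
E&=\{|u_k-u_k^\circ|\le c_0R\ \text{for }k\in\mathcal K\},\\
E'&=\{\eta_k\le R^{\zeta-2}\ \text{for }k\in\mathcal S,\quad\eta_k\ge R^{2\zeta-2}\ \text{for }k\in\mathcal K\setminus\mathcal S\}.
\end{align*}
We claim that, uniformly on $U$,
\begin{equation}\label{eq:sym}
\pi(E\mid\psi)\ge m^{-C},\qquad\pi(E\,\triangle\,E'\mid\psi)\le Cm^{3\zeta-1}\pi(E\mid\psi).
\end{equation}

Let $\Upsilon$ be the prior law of $(u,\eta)$ given $\psi$, multiplied by $e^{-\lambda_e|r-Zu|^2/2}$. It is proportional to the conditional posterior and has mass at most one. On $E$, the prior density of $u_{\mathcal S}$ is of order $f_{\mathcal S}=\prod_{k\in\mathcal S}R^{-d_k-1}$. Integrating over the unit ball around $u^\circ$ gives $\Upsilon(E)\ge cf_{\mathcal S}$, which proves the first inequality.

For $k\in\mathcal K\setminus\mathcal S$, bound the density of $u_{\mathcal S}$ by $Cf_{\mathcal S}$ and integrate the Gaussian factor over $u_{\mathcal S}$. The lower tail of the gamma prior then gives
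\[
\Upsilon(E\cap\{\eta_k<R^{2\zeta-2}\})\le Cf_{\mathcal S}R^{-(1-\zeta)d_k}\le Cm^{3\zeta-1}\Upsilon(E).
\]
For $k\in\mathcal S$ and $u\in E$, the full conditional of $\eta_k$ has rate at least $cR^2$. So $\eta_k>R^{\zeta-2}$ has conditional probability at most $Ce^{-cR^\zeta}$. This deals with $E\setminus E'$.

Now let $\eta\in E'$. If $Zv=0$ and $v$ vanishes on $\mathcal K\setminus\mathcal S$, then $v$ vanishes on $\mathcal K$. Hence $|v_{\mathcal K}|\le C(|Zv|+|v_{\mathcal K\setminus\mathcal S}|)$ for all $v$. Applying this to $v=u-u^\circ$ shows that $Q_\tau(u)\ge cR^{2\zeta}$ for $u\notin E$, whereas $Q_\tau(u^\circ)\le CR^\zeta$. Given $\eta$, the variable $Q_\tau(u)-\min Q_\tau$ has the $\chi^2_K$ law. So $\pi(E'\setminus E\mid\psi)\le Ce^{-cR^{2\zeta}}$, and \eqref{eq:sym} follows.

By (E4), the bounds \eqref{eq:sym} also hold unconditionally, with larger constants. The random effects change only in step (iii), during which $\eta$ is fixed. If the chain leaves $E$, the state just before or just after that step lies in $E\,\triangle\,E'$. In stationarity both states have law $\pi$, so $\Fl(E)\le Cm^{3\zeta-1}\pi(E)$. The two choices of $u^\circ$ give disjoint sets $E$, and one of them has probability at most $\frac12$. Lemma~\ref{lem:mix}(b) completes the proof. \qed

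\section{Illustration: random intercepts}\label{sec:ill}

One might hope to reach the favourable case $F<\frac12$ by taking more observations per subject. This can fail, because part of the missing information comes from the dependence between the scale and the tail parameter.

\begin{proposition}\label{prop:F}
Let $K=n_1=1$ and $d^*\ge3$. For every design law satisfying \textup{(A0)},
\[
F>\frac{4d^*}{7d^*+9}.
\]
In particular, Corollary~\ref{cor:half}(a) applies whenever $d^*\ge9$.
\end{proposition}

\begin{proof}
Write $d=d^*$. Observing $u_i$ can only increase the efficient information on $d$. The information matrix of the Student law \citep{Lange} therefore gives
\[
J\le A-\frac2{d(d+1)^2(d+3)},\qquad A=\int_0^\infty\frac{te^{-dt}}{1+e^{-t}}\,\mathrm dt-\frac{d+5}{2d(d+1)(d+3)} .
\]
The Taylor bound for $\tanh$ gives $(1+e^{-t})^{-1}\le\frac12+\frac t4-\frac{t^3}{48}+\frac{t^5}{480}$ for $t\ge0$. Hence
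\[
2d(d+1)^2(d+3)A\le7+\frac{10}d+\frac3{d^2}-\frac{(d+3)(d+1)^2(d^2-3)}{d^6}<7+\frac9d ,
\]
because $(d+1)^2(d^2-3)>d^4$ for $d\ge3$. The bound on $F=1-J/A$ follows.
\end{proof}

The depth of the traps is a separate matter. Corollary~\ref{cor:half} gives $\Delta\le Ah^2/8$, with near equality when $F$ is close to one. For $d^*=1$ we have $A\approx0.447$, so $h=\frac12$ gives $Ah^2/8\approx1/70$. For $d^*=4$ we have $A\approx0.0065$, so $h=1$ gives about $1/1200$. These figures are only indicative, since $h_0$ is not explicit. They suggest that the effect appears with hundreds of subjects for very heavy tails, and with many thousands for moderate tails.

\section{Discussion}\label{sec:disc}

The finite grid that makes the update of the tail parameters exact can also make the sampler exponentially slow. A grid with about $\sqrt m$ points per component keeps the exact update and removes the traps, at a cost of order $m^{3/2}$ per iteration. Rank deficiency within a component does not change the order of the mixing time. Linear dependence between individually weighted components makes it essentially linear in $m$. The $\beta$-HCG study in \citet{DHb}, in which 52 of 173 women were measured once, has dependence of this kind, whereas their shared-weight simulation does not.

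The upper bounds are proved for $e^{cm}$-warm starts. Arbitrary starts would require control of the marginal likelihood far from the truth, where (A0) does not exclude other local maxima. We have also assumed a correctly specified Student-$t$ model, finitely many subject designs, and components common to all subjects. For coarse grids, Theorem~\ref{thm:coarse} bounds the exponent from below without identifying it. For confounded components with some $n_k>1$, the factor $m^{1+\epsilon}$ is proved only as an upper bound. Finally, the case $h=0$ refers to an exact draw of the continuous tail parameters, and a Metropolis--Hastings update is not covered.

\appendix
\section{Proofs of Lemmas~\ref{lem:mix}--\ref{lem:lik}}\label{app}

\emph{Lemma~\ref{lem:mix}.} (a) One iteration maps a density $f$ with respect to $\pi$ to $P_3P_2P_1f$, and preserves the bounds $0\le f\le M$. Put $f_0=f$ and $f_j=P_jf_{j-1}$. By orthogonality, $\Var f-\Var f_3=\sum_j\|f_{j-1}-f_j\|^2$. Since $f_j$ lies in the range of $P_j$,
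\[
\|f-P_jf\|^2\le\|f-f_j\|^2\le j\sum_{l\le j}\|f_{l-1}-f_l\|^2 .
\]
So $\mathcal E(f)\le6(\Var f-\Var f_3)$. The variances $v_n$ of the successive densities therefore satisfy $v_0\le M$ and
\[
v_{n+1}-\tfrac18\le\Big(1-\frac1{6\Theta}\Big)\big(v_n-\tfrac18\big).
\]
At the stated time $v_n\le\frac14$, and the total variation distance is at most $\frac12v_n^{1/2}\le\frac14$.

(b) The law of the chain is at all times at most $\pi/\pi(E)$. A union bound over the iterations gives the first claim. If $\pi(E)\le\frac12$, the distance to $\pi$ at time $n$ is then at least $\frac12-n\Fl(E)/\pi(E)$.

\medskip
\emph{Lemma~\ref{lem:rel}.} (a) On centred functions, the conditional expectations given $x$ and given $w$ are orthogonal projections whose product has norm $\rho_{\max}$. Their sum has norm at most $1+\rho_{\max}$. The two expected conditional variances thus add up to at least $(1-\rho_{\max})\Var f\ge\frac12(1-\rho_{\max}^2)\Var f$.

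(b) Apply the definition to a function of $x$, first with $w$ and then, conditionally on $w$, with $w'$.

(c) The maximal correlation of independent pairs is the largest of their maximal correlations \citep{Witsenhausen}.

(d) For $G(x)=\E(\xi\mid x)$, the gradient $\nabla G$ is the conditional covariance of $\xi$ and the score. Hence $|\nabla G|^2\le C_I\Var(\xi\mid x)$, and $\Var\xi=\Var G+\E\Var(\xi\mid x)\le(1+C_PC_I)\E\Var(\xi\mid x)$.

\medskip
\emph{Lemma~\ref{lem:overlap}.} (a) Integrate the inequality
\[
\{G(x)-G(x')\}^2\le2\{\xi(w)-G(x)\}^2+2\{\xi(w)-G(x')\}^2
\]
against $\min\{g(x,w),g(x',w)\}$.

(b) For $x\notin\mathsf C$, part (a) and the hypotheses give
\[
g(x)\{G(x)-b\}^2\le\frac4\omega\{v(x)+v(Tx)\}+\frac1{4K}\,g(Tx)\{G(Tx)-b\}^2 .
\]
Integrate over $x\notin\mathsf C$. The first term contributes at most $4(1+2K)\W/\omega$. The second contributes at most $\frac12\int(G-b)^2g\,d\mu$, which is finite. Adding the integral over $\mathsf C$ and rearranging gives the inequality. The last assertion follows by integrating over the stated event.

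\medskip
\emph{Lemma~\ref{lem:lik}: envelopes.} Consider one subject, with $\psi$ in a compact set. Let $\Pi$ project onto the range of $Z$, and put $e=\Pi(y-X\beta)-Zu$. The posterior density of $u$ given $\psi$ is proportional to $\exp(-\lambda_e|e|^2/2)f_{\lambda,d}(u)$. Its normalizing constant is at least $c(1+|y|)^{-C}$, as one sees by integrating over the unit ball around the shortest solution of $e=0$. For $Y=|e|^2+\log(1+|u|)$ and small $a>0$, it follows that $\E_\psi\exp(aY)\le C(1+|y|)^C$. Hence $\E_\psi Y^2\le C\log^2(2+|y|)$.

The first two derivatives in $\psi$ of $\log p(y,u\mid\psi)$ are bounded by $C\{1+Y+|(I-\Pi)y|^2\}$, and $\eta_k|u_k|^2$ has bounded second moment given $u$. Moreover
\begin{align*}
\nabla\log p(y\mid\psi)&=\E_\psi\nabla\log p(y,u\mid\psi),\\
\nabla^2\log p(y\mid\psi)&=\E_\psi\nabla^2\log p(y,u\mid\psi)+\Var_\psi\nabla\log p(y,u\mid\psi).
\end{align*}
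So the squared score, the Hessian and the summands in (E2) and (E3) are continuous in the parameters and bounded by $C\{\log^2(2+|y|)+|(I-\Pi)y|^4\}$. This envelope is integrable, because $(I-\Pi)y$ is normal.

The first two derivatives of $p(y,u\mid\psi)$ are locally dominated by an integrable function of $(y,u)$. At $\psi^*$ the score therefore has mean zero and the Hessian has mean $-\I$. At $\psi=\psi^*$ and $x=d^*$, the summands in (E2) have mean $-A$. Chebyshev's inequality and the uniform law of large numbers give (E1)--(E3) on a small box. We then shrink $U_d$ until $\phi(U_d)$ is interior to $U_\phi$.

\emph{Identifiability.} Given the design, the characteristic function of $y$ at $\theta$ is
\[
\exp\{\mathrm i\,\theta^TX\beta-|\theta|^2/(2\lambda_e)\}\prod_k\hat t_{k,d_k}(\lambda_k^{-1/2}Z_k^T\theta),
\]
where the Student characteristic functions $\hat t_{k,d_k}$ are positive. The phases determine $X\beta$ for every design, and hence $\beta$. For the distinguished design in (A0), a nonzero $\theta$ with $Z^T\theta=0$ isolates $\lambda_e$. Vectors with $Z_j^T\theta=0$ for all $j\ne k$ then isolate the law of $u_k$. It follows that weak convergence of $\mathsf P_\psi$ to $\mathsf P_{\psi^*}$, with $d$ in a compact set, forces $\psi\to\psi^*$.

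In a null direction of $\I$, the derivative of the characteristic function vanishes. The same choices of $\theta$ show that this direction has no component along $\beta$ or $\lambda_e$, and that the derivative of the density of each $u_k$ vanishes. The Student score for $d_k$ is unbounded, whereas that for $\lambda_k$ is bounded and not identically zero. So the direction is zero, and $\I\succ0$. Finally,
\[
A-\I_{dd}=\E\Var_{\psi^*}\{\nabla_d\log f_{\lambda^*,d^*}(u)\}\succ0,
\]
because $u$ has a positive posterior density and no nontrivial combination of these scores is constant. Thus $A\succ\I_{dd}\succeq J\succ0$.

\emph{Concentration.} We follow the testing argument of \citet{Schwartz}. By identifiability, there are $a>0$ and finitely many bounded continuous functions such that, for each $\psi\notin U$, one of them has means under $\mathsf P_\psi$ and $\mathsf P_{\psi^*}$ that differ by at least $2a$. Let $\mathcal T$ be the event that all their empirical means are within $a$ of the true means. Its probability tends to one under $\psi^*$. By Hoeffding's inequality, its probability under any $\psi\notin U$ is at most $e^{-3c_\gamma m}$, for some $c_\gamma>0$. By Fubini's theorem and Markov's inequality, the prior integral of $e^{\ell(\psi)-\ell(\psi^*)}$ over $U^c$ is at most $e^{-2c_\gamma m}$ with probability tending to one, at a rate that does not depend on the prior.

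By (E1), the same integral over the ball of radius $C\max(h,m^{-1/2})$ around $\psi^*$ is at least $m^{-C}e^{-Cmh^2}$. For a fixed grid containing $d^*$, the ball of radius $m^{-1/2}$ gives at least $m^{-C}$. Taking the ratio proves (E4) for $m$ large and $h$ small, and also for such a fixed grid. \qed

\end{document}
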